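\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of Berry-Esseen bounds for Gaussian estimators]{A short proof of the Berry-Esseen bounds for second moment estimators of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a centered stationary Gaussian process whose variance is estimated by averaging $Z_t^2$ over an interval or over a fine grid. Douissi, Es-Sebaiy, Kerchev and Nourdin derived Berry-Esseen bounds for both estimators, in the total variation and Wasserstein distances, from the optimal fourth moment theorem. We obtain these bounds from Stein's equation and two integrations by parts in $\R^n$, whose error terms cancel. Neither Malliavin calculus nor an estimate of the fourth cumulant is needed. The constants are explicit, and the discretization error is improved.
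\end{abstract}

\maketitle

\section{Introduction}

The empirical second moment is the simplest estimator of the variance of a stationary process, and its use in confidence intervals rests on a normal approximation. This note concerns the size of the error in that approximation.

Throughout, $Z=\{Z_t,\ t\geq 0\}$ is a centered stationary Gaussian process with continuous paths, with covariance $\rho(t-s)\coloneqq\E[Z_sZ_t]$ and variance $f_Z\coloneqq\rho(0)>0$. There are two observation schemes.
\begin{itemize}
\item If the path is recorded on all of $[0,T]$, the estimator of $f_Z$ is
\[
\widehat f_T(Z)\coloneqq\frac1T\int_0^TZ_t^2\,dt .
\]
\item If it is recorded only at the times $t_i=i\Delta_n$, up to $T_n\coloneqq n\Delta_n$, the estimator is
\[
\widetilde f_n(Z)\coloneqq\frac1n\sum_{i=1}^nZ_{t_i}^2 .
\]
\end{itemize}
We compare the standardized estimators with a standard normal variable $\NN$ in distances of the form
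\begin{equation}\label{eq:dist}
d(X,Y)=\sup_h\big|\E[h(X)]-\E[h(Y)]\big| .
\end{equation}
Continuous functions $h:\R\to[0,1]$ give the total variation distance $d_{TV}$, and $1$-Lipschitz functions give the Wasserstein distance $d_W$. Put
\begin{equation}\label{eq:v}
v_T\coloneqq T\Var\big(\widehat f_T(Z)\big)=4\int_0^T\Big(1-\frac uT\Big)\rho(u)^2\,du ,
\end{equation}
a positive nondecreasing function of $T$. We prove the central result of Douissi, Es-Sebaiy, Kerchev and Nourdin \cite[Theorem 1.1]{DEKN} in the following form.

\begin{theorem}\label{thm:cont}
For $d\in\{d_{TV},d_W\}$ and every $T>0$,
\[
d\Bigg(\frac{\widehat f_T(Z)-f_Z}{\sqrt{\Var(\widehat f_T(Z))}},\NN\Bigg)\leq\psi_T(Z)\coloneqq\frac{16\sqrt3}{v_T^{3/2}\sqrt T}\left(\int_{-T}^T|\rho(t)|^{3/2}\,dt\right)^2 .
\]
\end{theorem}

Its high-frequency counterpart \cite[Theorem 1.2]{DEKN} comes from the same argument.

\begin{theorem}\label{thm:disc}
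Suppose that there are $c>0$ and $\alpha\in(0,1)$ with $\E[|Z_t-Z_s|^2]\leq c|t-s|^{2\alpha}$ for all sufficiently small $|t-s|$, and that $\Delta_n\to0$ and $T_n\to\infty$. Then, for $d\in\{d_{TV},d_W\}$ and a constant $C$ independent of $n$,
\[
d\Bigg(\frac{\widetilde f_n(Z)-f_Z}{\sqrt{\Var(\widetilde f_n(Z))}},\NN\Bigg)\leq\psi_{T_n}(Z)+C\big[n\Delta_n^{2\alpha+1}\big]^{1/2},\qquad n\geq1 .
\]
\end{theorem}

\begin{remark}\label{rem:compare}
In \cite{DEKN} it is assumed that $\rho\in L^2(\R)$, and the role of $\psi_T(Z)$ is played by
\[
\varphi_T(Z)=C\max\Bigg\{\frac8{\sqrt T}\left(\int_{-T}^T|\rho|^{3/2}\right)^2,\ \frac{48}T\left(\int_{-T}^T|\rho|^{4/3}\right)^3\Bigg\}.
\]
The proof given there yields the two entries multiplied by $v_T^{-3/2}$ and $v_T^{-2}$ respectively, see \cite[(3.5)]{DEKN}, and these factors are absorbed into $C$. With the factors kept, Theorem~\ref{thm:cont} gives that bound for all $T>0$ with $C=2\sqrt3$, and shows that the second entry is superfluous. With the factors absorbed, it gives $\varphi_T(Z)$ for all $T\geq T_0$, where $T_0>0$ is arbitrary and $C=2\sqrt3\,v_{T_0}^{-3/2}$.

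Although $C$ is called absolute in \cite{DEKN}, this dependence on $Z$ and $T_0$ cannot be avoided. Indeed, as $\widehat f_T(Z)\geq0$, the total variation distance is at least $\PP(\NN<-f_Z\sqrt{T/v_T})$. This positive number is unchanged when $Z$ is replaced by $\varepsilon Z$, and tends to $\PP(\NN<-1/\sqrt2)$ as $T\to0$. For fixed $C$, however, $\varphi_T(\varepsilon Z)$ tends to $0$ both as $\varepsilon\to0$ and as $T\to0$.

The discrete bound in \cite{DEKN} has an extra nonnegative term, involving a ratio of variances, and the exponent $1/4$ in place of $1/2$. It follows from Theorem~\ref{thm:disc} when $n\Delta_n^{2\alpha+1}\leq1$, and from the trivial bound $d\leq2$ otherwise.
\end{remark}

The earlier work closest to ours falls into two groups.
\begin{itemize}
\item \emph{Normal approximation on Wiener chaos.} Nourdin and Peccati \cite{NP09} combined Stein's method with Gaussian integration by parts. For a standardized variable in a fixed chaos, with cumulants $\kappa_j$, this gives an error of order $\sqrt{\kappa_4}$, which is too large for Theorem~\ref{thm:cont}. The sharp order $\max\{|\kappa_3|,\kappa_4\}$ was found for smooth test functions by Bierm\'e, Bonami, Nourdin and Peccati \cite{BBNP}, and for $d_{TV}$ in the optimal fourth moment theorem \cite{NP15}. The proof of the latter solves three successive Stein equations and uses estimates from \cite{BBNP} on iterated Gamma operators. For weighted sums of gamma variables, a bound by the third cumulant in the weaker Kolmogorov distance appears in \cite{VT}.

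\item \emph{Second moment estimators.} In \cite{DEKN} the theorem of \cite{NP15} is combined with bounds on $\kappa_3$ and $\kappa_4$, obtained as in \cite{BBNP} from the product formula and Young's convolution inequality. The discrete case also uses an inequality of Kosov for the total variation distance between double integrals. Neufcourt and Viens \cite{NV} had already observed that $\kappa_3$ alone governs the rate, for sequences whose covariance has constant sign and is eventually monotone. Recently, Es-Sebaiy and Chen \cite{EC} improved the high-frequency rates under pointwise decay assumptions on $\rho$ and $\rho'$, by estimating the cumulants of the discrete sum directly. Both \cite{NV} and \cite{EC} rely on \cite{NP15}.
\end{itemize}

Our main tool is the identity \eqref{eq:key} below, which replaces the optimal fourth moment theorem. The variables $A$ and $B$ in it are the first two Gamma operators of \cite{NP15}, and the first of our two integrations by parts is essentially a step of the proof given there. What we add is the second one. It cancels the remainder of the first exactly, so that Stein's equation is solved only once. The identity also bounds its own fourth cumulant term. We do not reprove the theorem of \cite{NP15} itself, which covers every chaos and includes a lower bound.

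Section~\ref{sec:stein} lists the three classical facts that we use. In Section~\ref{sec:main} both theorems are deduced from one inequality for Gaussian vectors, Proposition~\ref{prop:vector}. The identity and this inequality are proved in Section~\ref{sec:tech}.

\section{Elements of Stein's method on Gaussian space}\label{sec:stein}

From now on $d$ is either $d_{TV}$ or $d_W$. If $\E[F^2]=1$, then $d(F,\NN)\leq2$ in both cases.

\begin{itemize}
\item \emph{Covariance of squares.} A centered Gaussian pair $(X,Y)$ satisfies
\begin{equation}\label{eq:wick}
\Cov(X^2,Y^2)=2\,\E[XY]^2 .
\end{equation}

\item \emph{Integration by parts.} Let $\xi=(\xi_1,\dots,\xi_n)$ be a standard Gaussian vector. Let $G$ be a $C^1$ function of $\xi$ which, together with its gradient, grows at most polynomially. The formula $\E[\xi_kH]=\E[\partial_kH]$, applied to $H=\xi_kG$, reads
\begin{equation}\label{eq:ibp}
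\E[(\xi_k^2-1)G]=\E[\xi_k\partial_kG].
\end{equation}

\item \emph{Stein's equation} \cite[Sections 3.3 and 3.5]{NP-book}. If $h$ is continuous with values in $[0,1]$, or is $1$-Lipschitz, then there is $g\in C^1(\R)$ such that
\begin{equation}\label{eq:stein}
g'(x)-xg(x)=h(x)-\E[h(\NN)]\quad\text{for all }x\in\R,\qquad\norm{g'}_\infty\leq2 .
\end{equation}
\end{itemize}

\section{Variance estimation for stationary Gaussian processes}\label{sec:main}

Both estimators are handled by the next inequality, which does not require stationarity. It is proved in Section~\ref{sec:tech}.

\begin{proposition}\label{prop:vector}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with nonzero covariance matrix $(r_{ij})$. Set
\[
Q\coloneqq\frac1n\sum_{i}X_i^2,\qquad
\sigma^2\coloneqq\Var(Q)=\frac2{n^2}\sum_{i,j}r_{ij}^2,\qquad
M\coloneqq\max_i\Big(\frac1n\sum_{j}|r_{ij}|^{3/2}\Big)^{2/3}.
\]
Then, with $K\coloneqq16\sqrt3$,
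\[
d\Big(\frac{Q-\E[Q]}\sigma,\NN\Big)\leq K\Big(\frac M\sigma\Big)^3 .
\]
\end{proposition}

\subsection{Continuous-time and discrete-time observations}
The analogues of $\sigma$ and $M$ for a path observed on $[0,T]$ are
\[
\sigma_T^2\coloneqq\Var\big(\widehat f_T(Z)\big)=\frac2{T^2}\int_{[0,T]^2}\rho(t-s)^2\,ds\,dt,\qquad
M_T\coloneqq\Big(\frac1T\int_{-T}^T|\rho(t)|^{3/2}\,dt\Big)^{2/3}.
\]
The expression for the variance, and hence \eqref{eq:v}, follows from \eqref{eq:wick} and Fubini's theorem. Since $v_T=T\sigma_T^2$, we have
\begin{equation}\label{eq:psi}
\psi_T(Z)=K(M_T/\sigma_T)^3 .
\end{equation}
The effect of sampling with step $\Delta$ is measured by
\[
\omega(\Delta)\coloneqq\sqrt{f_Z}\,\sup_{|t-s|\leq\Delta}\norm{Z_t-Z_s}_{L^2}.
\]
A Gaussian process with continuous paths is continuous in $L^2$, so by stationarity $\omega(\Delta)\to0$ as $\Delta\to0$.

\begin{lemma}\label{lem:grid}
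Let $T=n\Delta$, and let $\sigma$ and $M$ correspond to the vector $(Z_\Delta,Z_{2\Delta},\dots,Z_{n\Delta})$. Then
\[
|\sigma-\sigma_T|\leq\sqrt2\,\omega(\Delta)\qquad\text{and}\qquad M\leq M_T+\omega(\Delta).
\]
\end{lemma}

\begin{proof}
For large $a$ we have $\rho(x)-\rho(y)=\E[Z_a(Z_{a+x}-Z_{a+y})]$. By the Cauchy-Schwarz inequality, $|\rho(x)-\rho(y)|\leq\omega(\Delta)$ whenever $|x-y|\leq\Delta$.

For $t\in(0,T]$ put $\bar t\coloneqq\Delta\lceil t/\Delta\rceil$, so that $0\leq\bar t-t<\Delta$. The functions $\rho(\bar t-\bar s)$ and $\rho(t-s)$ then differ by at most $\omega(\Delta)$. Their $L^2$ norms for the uniform probability on $(0,T]^2$ are $\sigma/\sqrt2$ and $\sigma_T/\sqrt2$, and the triangle inequality gives the first claim.

Likewise, $M$ is the maximum over $i$ of the $L^{3/2}$ norm of $s\mapsto\rho(i\Delta-\bar s)$ for the uniform probability on $(0,T]$. This function is within $\omega(\Delta)$ of $s\mapsto\rho(i\Delta-s)$, whose norm is at most $M_T$.
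\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}
Fix $T$, and let $F_n$ be the standardized version of the Riemann sum $\frac1n\sum_{i=1}^nZ_{iT/n}^2$. By continuity of the paths and Lemma~\ref{lem:grid}, $F_n$ converges almost surely to $F\coloneqq(\widehat f_T(Z)-f_Z)/\sigma_T$. As $\E[F_n^2]=1$, it also converges in $L^1$. Hence $\E[h(F_n)]\to\E[h(F)]$ for each test function $h$ in \eqref{eq:dist}. Proposition~\ref{prop:vector}, Lemma~\ref{lem:grid} and \eqref{eq:psi} now give
\[
d(F,\NN)\leq\liminf_{n\to\infty}d(F_n,\NN)\leq K(M_T/\sigma_T)^3=\psi_T(Z),
\]
which is the assertion. \qed

\begin{remark}
Square integrability of $\rho$ serves only to make the bound tend to zero. For $T>L>0$, H\"older's inequality gives
\[
\int_{-T}^T|\rho|^{3/2}\leq2Lf_Z^{3/2}+(2T)^{1/4}\Big(\int_{|t|>L}\rho^2\Big)^{3/4}.
\]
If $\rho\in L^2(\R)$, the left-hand side is therefore $o(T^{1/4})$, and $\psi_T(Z)\to0$ as $T\to\infty$.
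\end{remark}

\subsection{Proof of Theorem~\ref{thm:disc}}
Write $T=T_n$ and $\omega=\omega(\Delta_n)$. Since $\E[|Z_t-Z_s|^2]\leq4f_Z$, we may enlarge $c$ so that the bound on the increments holds for all $s,t$. Then $\omega^2\leq cf_Z\Delta_n^{2\alpha}$.

Let $x^3\leq2$ be the distance to be estimated, and let $y^3=\psi_T(Z)$. Proposition~\ref{prop:vector} says that $x\sigma\leq K^{1/3}M$. By Lemma~\ref{lem:grid} and \eqref{eq:psi},
\[
x\sigma_T\leq x\sigma+\sqrt2\,x\omega\leq K^{1/3}M_T+\big(K^{1/3}+2^{5/6}\big)\omega\leq y\sigma_T+5\omega .
\]
Convexity of the cube on $[0,\infty)$ then yields
\[
x^3-y^3\leq3x^2(x-y)\leq\frac{24\,\omega}{\sigma_T}\leq24\Big(\frac{cf_Z}{v_{T_n}}\Big)^{1/2}\big[n\Delta_n^{2\alpha+1}\big]^{1/2}.
\]
Finally $\inf_nv_{T_n}>0$, by \eqref{eq:v} and because $\inf_nT_n>0$. \qed

\section{Technical results}\label{sec:tech}

\subsection{An identity for weighted sums of squares}
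Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, and let $\lambda_1,\dots,\lambda_n$ be real numbers with $2\sum_k\lambda_k^2=1$. Define
\[
F\coloneqq\sum_k\lambda_k(\xi_k^2-1),\qquad A\coloneqq2\sum_k\lambda_k^2\xi_k^2,\qquad B\coloneqq4\sum_k\lambda_k^3\xi_k^2 ,
\]
and note that $\E[F^2]=1$.

\begin{lemma}\label{lem:key}
For every $g\in C^1(\R)$ with bounded derivative,
\begin{equation}\label{eq:key}
\E\big[g'(F)-Fg(F)\big]=\E\Big[g'(F)\big((1-A)^2-FB\big)\Big].
\end{equation}
Consequently,
\begin{equation}\label{eq:cubes}
d(F,\NN)\leq16\sqrt3\,\sum_k|\lambda_k|^3 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\xi_k\partial_kF=2\lambda_k\xi_k^2$ and $\xi_k\partial_kA=4\lambda_k^2\xi_k^2$. Take $G=(2-A)g(F)$ in \eqref{eq:ibp}, multiply by $\lambda_k$ and sum over $k$:
\[
\E\big[(2-A)Fg(F)\big]=\E\big[A(2-A)g'(F)\big]-\E\big[Bg(F)\big].
\]
Next take $G=Fg(F)$, multiply by $2\lambda_k^2$ and sum over $k$:
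\[
\E\big[(A-1)Fg(F)\big]=\E\big[FBg'(F)\big]+\E\big[Bg(F)\big].
\]
When the two equations are added, the last terms cancel and the left-hand side becomes $\E[Fg(F)]$. As $A(2-A)=1-(1-A)^2$, this is \eqref{eq:key}.

For $g(x)=x$, identity \eqref{eq:key} says that $\E[(1-A)^2]=\E[FB]$. Using \eqref{eq:key} again, with $g$ as in \eqref{eq:stein}, we obtain
\[
d(F,\NN)\leq2\,\E[(1-A)^2]+2\,\E|FB|\leq4\,\E|FB|\leq4\norm{B}_{L^2}.
\]
Since $\norm{\xi_k^2}_{L^2}=\sqrt3$, the triangle inequality gives $\norm{B}_{L^2}\leq4\sqrt3\sum_k|\lambda_k|^3$, and \eqref{eq:cubes} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vector}}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the matrix $(r_{ij})/(n\sigma)$. Then $2\sum_k\lambda_k^2=1$, and an orthogonal change of coordinates shows that $(Q-\E[Q])/\sigma$ has the law of $\sum_k\lambda_k(\xi_k^2-1)$. The eigenvalues of a covariance matrix are nonnegative, so the sum in \eqref{eq:cubes} is a trace:
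\[
\sum_k|\lambda_k|^3=\sum_k\lambda_k^3=\frac1{(n\sigma)^3}\sum_{i,j,k}r_{ij}r_{jk}r_{ki}.
\]
By the arithmetic-geometric mean inequality,
\[
|r_{ij}r_{jk}r_{ki}|\leq\tfrac13\Big(|r_{ij}r_{ik}|^{3/2}+|r_{ji}r_{jk}|^{3/2}+|r_{ki}r_{kj}|^{3/2}\Big).
\]
The three terms have the same sum over $i,j,k$, whence
\[
\sum_k|\lambda_k|^3\leq\frac1{(n\sigma)^3}\sum_i\Big(\sum_j|r_{ij}|^{3/2}\Big)^2\leq\Big(\frac M\sigma\Big)^3 .
\]
Inserting this in \eqref{eq:cubes} proves the proposition. \qed

\end{document}
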